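# Optimal Copying in Fluid Models of Heterogeneous Opportunistic Networks: Static Interest Is Tractable, Evolving Interest Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interest in an item of content spreads through a homogeneous mobile population, it is optimal to copy to uninterested nodes (*relays*) up to a threshold time and then stop. We study a fluid model with any number of node classes and arbitrary meeting rates. Interest evolves independently of the content, and every class starts with a positive fraction of content holders. One threshold per class remains optimal, and we show that the interest process decides whether the thresholds can be computed. If interest is static, a change of variables exposes a convex program, which gives a fully polynomial approximation scheme. If all classes follow any one fixed, nonconstant, continuously differentiable interest curve, the optimal cost is NP-hard to approximate within some constant factor, even when mixing is almost homogeneous. For arbitrary curves we give a polynomial-time 1.47-approximation. Finally, we give a policy that needs no forecast of interest and costs at most $2+\epsilon$ times as much as a policy that knows who will become interested and when. No policy that treats the relays of a class alike can guarantee a factor below 2. Running times count operations on real numbers.

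## 1 Introduction

In a mobile opportunistic network, content moves by being copied between devices that happen to meet. Nodes that want the content are called *destinations*, and the others are called *relays*. A copy given to a relay speeds up delivery, and it is used if the relay later becomes interested. Otherwise it is wasted. Venkatramanan and Kumar [1] modeled this joint spread of interest and content. For a homogeneous population they proved that a time threshold minimizes delay plus weighted waste in the fluid limit.

Real populations consist of many communities that meet at different rates. The provider must then decide how much to copy in each community, and these decisions interact along every multi-hop route. Knowing that thresholds are optimal no longer solves the problem, since a search over $n$ thresholds takes time exponential in $n$. We ask whether the optimal policy can be found efficiently, and what the evolution of interest changes.

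*Literature Survey:* For a fixed set of destinations, threshold policies were obtained in [2], [3] for homogeneous mobility. Two-hop routing with several classes is studied in [4], [5]. Eshghi et al. [6] obtain one threshold per class for a multi-hop patching problem from Pontryagin's principle, which gives necessary conditions for optimality. Evolving demand is treated in [1], [7] for homogeneous populations. We know of no earlier polynomial-time guarantee or hardness result for the multi-class, multi-hop problem studied here.

Several of our tools have precedents. The comparison argument behind Theorem 1 is in the spirit of [1]. Rantzer and Bernhardsson [8] used the fact that monotone dynamics preserve convexity; here the work lies in finding variables in which the cost is linear at the same time. Our rounding uses the filtering idea of [9], with a random cut-off as in [10]. Our online policy uses the rent-or-buy rule of [11]. The limiting objective in our hardness proof resembles those of mobile caching [12].

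*Contributions:* All results concern the fluid model of Section 2, in which interest does not depend on the content and every class is seeded. Running times count real arithmetic operations.

1. We show that one time threshold per class is optimal on every network (Theorem 1).
2. For static interest, we show that the delivered mass is concave in the *quotas*, the fractions of relays that are given a copy. This yields a fully polynomial approximation scheme (Theorem 2).
3. We show that every nonconstant, continuously differentiable interest curve makes the problem NP-hard to approximate within some constant factor (Theorem 3). So for a common smooth curve, unless P = NP, approximation schemes exist exactly when the curve is constant.
4. For arbitrary curves, we give a 1.47-approximation (Theorem 4).
5. We show that advance knowledge of each node's interest is worth a factor of exactly 2 in the worst case. An efficient policy that uses no forecast achieves $2+\epsilon$ (Theorem 5).

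*Outline:* Section 2 gives the model and the structure of the optimal control. Section 3 treats static interest, Section 4 evolving interest, and Section 5 unknown interest. The supporting lemmas are proved in the appendices.

## 2 Joint Spread of Interest and Content: The Multi-Class Model

There are $n$ classes, and class $j$ is a fraction $m_j>0$ of the population. A node of class $j$ meets nodes of class $i$ at rate $\lambda_{ji}\ge0$. Let $\Lambda=\max_j\sum_i\lambda_{ji}$.

### 2.1 Interest Evolution

Let $a_j(t)\in[0,1]$ be the fraction of class $j$ that is interested at time $t$. We assume only that $a_j$ is nondecreasing and right-continuous. Interest is *static* if every $a_j$ is constant.

For example, the linear threshold fluid limit of [1], with threshold distribution $F$ and influence weight $\Gamma$, integrates to
$$1-a=(1-a(0))\,(1-F(\Gamma b)),\qquad \dot b=a-b,\quad b(0)=0 .$$
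For $\Gamma>0$ and $0<a(0)<1$, both uniform and exponential thresholds give smooth nonconstant curves. The exponential case is the SIR epidemic.

Influence travels on its own channel, as in the centralized spread described in [1]. The SIR-SI equations of [1] also let a single meeting both convert a node and deliver the content to it. We do not include that transition.

Initially a fraction $x_j^0\in(0,a_j(0)]$ of class $j$ are destinations holding the content, and nobody else holds it. Let $x_{\min}=\min_jx_j^0$. Every other node has a *conversion time* $s\in[0,\infty]$. These times are described by a measure $A_j$ of total mass $1-x_j^0$, with $A_j[0,t]=a_j(t)-x_j^0$.

### 2.2 System Evolution

Let $x_j(t)$ and $y_j(t)$ be the fractions of class $j$ that hold the content and are destinations and relays, respectively. Put $p_j=x_j+y_j$. The rate at which a node of class $j$ meets holders, and its integral, are
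$$r_j(t)=\sum_i\lambda_{ji}p_i(t),\qquad R_j(t)=\int_0^tr_j. \tag{1}$$
At such a meeting a destination always receives a copy, and a relay receives one with probability $\sigma_j(t)\in[0,1]$. The measurable functions $\sigma_j$ form the *policy*. For smooth $a_j<1$ the fluid equations are
$$\dot x_j=r_j(a_j-x_j)+\frac{\dot a_j\,y_j}{1-a_j},\qquad \dot y_j=\sigma_jr_j(1-a_j-y_j)-\frac{\dot a_j\,y_j}{1-a_j}.$$

We use their integral form, which defines the model for all curves. A node with conversion time $s$ lacks the content at time $t$ with probability
$$u_j(s,t)=\exp\Big(-\int_0^{s\wedge t}\sigma_jr_j-\int_{s\wedge t}^tr_j\Big), \tag{2}$$
and
$$p_j(t)=1-\int u_j(s,t)\,A_j(ds),\qquad x_j(t)=x_j^0+\int_{[0,t]}(1-u_j(s,t))\,A_j(ds). \tag{3}$$
These equations have a unique solution (Lemma 1). The *delivered mass* is $X=\sum_jm_jx_j$ and the *waste* is $Y=\sum_jm_jy_j$. Each $p_j$ is continuous and nondecreasing, and $X$ is right-continuous and nondecreasing.

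### 2.3 The Optimization Problem

Given a target $\alpha>X(0)$ and a weight $\psi>0$, the provider chooses a policy and a closing time $T$. The optimal cost is
$$C^*=\inf\{T+\psi Y(T):X(T)\ge\alpha\}. \tag{4}$$
In [1], $T$ is the first time at which the target is met. Theorem 1 shows that this gives the same optimal cost.

We are given a time $\bar T$ by which some policy meets the target. Since $1-u_j\le\Lambda t$, no policy meets it before $T_{\min}=(\alpha-X(0))/\Lambda$. *Polynomial time* means a number of arithmetic operations, elementary function evaluations and evaluations of the $a_j$ that is polynomial in $n$ and
$$\ln\frac{\bar T+\psi}{x_{\min}T_{\min}}.$$
Exponentially small seeds and exponentially large rates are therefore allowed.

### 2.4 Optimal Control

For $q\in[0,1]^n$, the *quota policy* $q$ copies to the relays of class $j$ until a fraction $q_j$ of them hold the content, and then stops. This is the time-threshold policy with $\tau_j=\inf\{t:1-e^{-R_j(t)}\ge q_j\}$. Under it, (2) becomes
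$$u_j(s,t)=U\big(q_j,\;R_j(t),\;R_j(t)-R_j(s\wedge t)\big),\qquad U(q,R,\Delta)=\max\{e^{-R},(1-q)e^{-\Delta}\}. \tag{5}$$
Write $X(t;q)$ for its delivered mass. Its waste at any time from $T$ onwards is at most the linear function
$$W_T(q)=\sum_jm_j(1-a_j(T))\,q_j.$$

**Theorem 1.** *For every policy and every $T$ there is a quota policy $q$ with $X(t;q)\ge X(t)$ for all $t\le T$ and $W_T(q)=Y(T)$. Consequently*
$$C^*=\min\{T+\psi W_T(q):X(T;q)\ge\alpha\}. \tag{6}$$
*The minimum is attained by a pair $(T,q)$ in which $T$ is the first time that $q$ meets the target.*

*Proof.* We take $q_j$ to be the fraction of class-$j$ relays that the given policy serves by time $T$. Serving the same fraction earlier can only increase the rates $r_i$. See Appendix A for the details. ∎

## 3 Static Interest: A Convex Program

**Theorem 2.** *Suppose that interest is static.*

1. *For every $T$, the function $q\mapsto X(T;q)$ is concave. Hence minimizing waste for a given deadline and target is a convex program in $n$ variables.*
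2. *For every $\epsilon>0$, a quota policy and a closing time of cost at most $(1+\epsilon)C^*$ can be found in polynomial time, with polynomial dependence on $1/\epsilon$.*

*Proof.* Appendix B defines a function $G(q)$ by sampling the dynamics at polynomially many times. It is concave by Lemma 2. For static interest, Lemmas 3 and 4(a) give
$$X(T;q)\le G(q)\le X((1+3\epsilon)T;q).$$
Here $X$ is continuous in time, so $X(T;\cdot)$ is a pointwise limit of concave functions. This proves the first part. The second part follows from Lemmas 5(b) and 4(a), applied with $\epsilon/9$. ∎

*Remarks:* With static interest only $s=0$ and $s=\infty$ occur. The expression (5) then equals $e^{-R}$ or $\max\{e^{-R},1-q\}$, and both are convex. The choice of variables matters, since the equations are not convex in $\sigma$.

A node that converts at an intermediate time contributes $(1-q)e^{-\Delta}$, which is not jointly convex. Such a node can be served in advance or on demand, so copies placed in its own class and copies placed among its contacts are substitutes. The next section shows that this makes the problem hard.

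## 4 Evolving Interest

### 4.1 Hardness for Every Nonconstant Smooth Curve

**Theorem 3.** *Fix a nondecreasing, nonconstant, continuously differentiable curve $a:[0,\infty)\to(0,1]$ and a number $\zeta_0>0$. There is $\gamma>0$ such that it is NP-hard to approximate $C^*$ within a factor $1+\gamma$ on instances with $a_j=a$ for all $j$.*

*This holds even if all classes have the same seed fraction and total meeting rate, $m_j\lambda_{ji}=m_i\lambda_{ij}$, and a fraction at least $1-\zeta_0$ of each node's meetings are with a uniformly random node.*

*Proof.* We reduce from Max-Cut, with one class per vertex. Meetings are fast, and a small fraction of them follow the edges of the graph. The optimal cost is then determined, up to a small error, by the minimum of an explicit function of $q$ (Lemma 6). That minimum encodes the maximum cut (Lemma 7). Appendix C proves both lemmas and fixes the constants. ∎

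### 4.2 A Convex Relaxation

We replace $U$ by
$$\hat U(q,R,\Delta)=\max\{e^{-R},(1-q)e^{-\Delta/(1-q)}\}, \tag{7}$$
where the second term is $0$ at $q=1$. That term is the perspective of the convex function $e^{-\Delta}$. Thus $\hat U$ is jointly convex, is nonincreasing in each argument, and satisfies $\hat U\le U$. The error made in (7) could in principle compound over successive hops. Lemma 4(b) shows that one dilation of time absorbs it on all hops at once.

**Theorem 4.** *Let the curves $a_j$ be arbitrary.*

1. *Fix $\eta,\epsilon\in(0,1]$. Given $T$, suppose that some policy meets the target at $T$ with waste $Y$. Then one can find in polynomial time a quota policy that meets it at $(1+\eta+\epsilon)T$ with waste at most $Y/\eta+\epsilon$.*
2. *One can find in polynomial time a quota policy and a closing time of cost at most $1.47\,C^*$.*

*Proof.* For a quota vector $q$, put $q^\eta_j=1$ if $q_j>\eta$, and $q_j^\eta=q_j$ otherwise. Then $q^\eta\le q/\eta$. The first part follows from Theorem 1 and Lemmas 5(a) and 4(b), with accuracy $\epsilon/6$ and $\rho=\eta\epsilon$.

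For the second part, take $T,\hat T,q$ from Lemma 5(b), with $\epsilon=1/5000$. By Lemma 4(b), each $\eta\in[0,1]$ gives a solution of cost at most
$$(1+\eta)\hat T+\psi W_T(q^\eta). \tag{8}$$
Let $\theta=0.467$, and draw $\eta$ with $\mathbb P(\eta\le z)=\min\{1,\theta z/(1-z)\}$. Then
$$\mathbb E\,q_j^\eta=q_j+(1-q_j)\,\mathbb P(\eta<q_j)\le(1+\theta)q_j,$$
$$\mathbb E\,\eta=\int_0^{1/(1+\theta)}\Big(1-\frac{\theta z}{1-z}\Big)dz=1-\theta\ln(1+1/\theta)<\theta.$$
So the mean of (8) is at most $(1+\theta)(1+9\epsilon)C^*\le1.47\,C^*$. The minimum of (8) is attained at some $\eta\in\{0,q_1,\dots,q_n\}$, and we try each of these. ∎

## 5 Unknown Interest

The popularity of new content is hard to forecast. On the other hand, a provider might learn something about individual relays, such as their thresholds or the influence they have received. We compare the two extremes.

An *online* policy knows the network, the seeds, $\alpha$ and $\psi$, but at time $t$ it has seen the curves $a_j$ only up to $t$. A *clairvoyant* policy knows the curves and may let $\sigma_j$ in (2) depend on the conversion time $s$. Let $C^\circ\le C^*$ be the infimum in (4) over clairvoyant policies.

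**Theorem 5.**

1. *For every $\epsilon>0$ there is an online policy, treating all relays of a class alike, whose cost is at most $(2+\epsilon)C^\circ$ on every instance. It runs in polynomial time, with polynomial dependence on $1/\epsilon$.*
2. *The supremum of $C^*/C^\circ$ over all instances is 2. It is approached with one class and an interest curve that has a single jump.*

*Proof.* The policy copies to no relay at first. From time to time it freezes interest at its current level and solves the resulting static problem by Theorem 2. Once the cost of that solution has fallen to about the elapsed time, the policy carries it out. Appendix D gives the analysis and the matching example. ∎

*Remark:* Under any rule that uses private information about relays, the nodes with a given conversion time receive the content at a rate between $0$ and $r_j$. Such a rule is therefore matched by a clairvoyant policy. Whatever the threshold distribution, observing individual relays can at most halve the cost of the best time-threshold policy.

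## 6 Conclusions

Time thresholds remain optimal in the multi-class fluid model. For static interest they can be computed to any accuracy by convex programming. Any smooth nonconstant interest curve makes this NP-hard, but a factor of 1.47 is always achievable, and a factor of $2+\epsilon$ needs no forecast.

We have not determined the best polynomial-time factor, and the constant $\gamma$ of Theorem 3 is small. Finite populations, and interest that depends on the spread of the content, are outside the scope of these results.

## Appendix A: Comparison of Trajectories

Fix a policy, possibly clairvoyant, or a quota vector. For a measurable path $p:[0,T]\to[0,1]^n$, compute $r$ by (1) and $u$ by (2) or (5). Let $\Psi p$ be the path with components $1-\int u_j\,dA_j$.

**Lemma 1.** *The map $\Psi$ has a unique fixed point $p^*$. If $p\le\Psi p$ then $p\le p^*$, and if $p\ge\Psi p$ then $p\ge p^*$. For quota policies, $X(t;q)$ is continuous in $q$.*

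*Proof.* Raising $p$ raises the integral of $r_j$ over every interval, and so lowers $u_j$. Thus $\Psi$ preserves order. Also
$$\|\Psi p(t)-\Psi p'(t)\|_\infty\le\Lambda\int_0^t\|p-p'\|_\infty.$$
Hence $\Psi^k$ has Lipschitz constant at most $(\Lambda T)^k/k!$, and the iterates from any path converge to a unique fixed point. Under either inequality the iterates are monotone, which gives the comparison. Since $U$ is 1-Lipschitz in $q$, continuity follows from Gronwall's inequality. ∎

*Proof of Theorem 1.* Let $p$ be the trajectory of the given policy, and put $q_j=1-\exp(-\int_0^T\sigma_jr_j)$. By (2) and (3), $y_j(T)=(1-a_j(T))q_j$, so $W_T(q)=Y(T)$. For $s\le T$,
$$\exp\Big(-\int_0^s\sigma_jr_j\Big)\ge\max\{e^{-R_j(s)},1-q_j\}.$$
So on $[0,T]$ the expression (2) is at least the expression (5) evaluated along $p$. By Lemma 1, the quota trajectory dominates $p$. Its values $u_j(s,t)$ are therefore no larger than those of the given policy, and $X(t;q)\ge X(t)$.

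The function $X(T;q)$ is upper semicontinuous in $(T,q)$, and $W_T(q)$ is lower semicontinuous. Hence (6) has a minimizer $(T,q)$. Replace $q$ by $\beta q$, where $\beta\in[0,1]$ is the least value that meets the target at $T$. The pair remains optimal.

If $\beta=0$ there is no waste, so optimality forces $T$ to be the first time the target is met. If $\beta>0$, then $X(T;\beta q)=\alpha$. Once $X(t)>X(0)$, some class with $r_j>0$ has $A_j[0,t]>0$. As $u_j>0$, the function $X$ is strictly increasing from then on. So the target is not met before $T$. ∎

## Appendix B: The Convex Program and Its Rounding

Fix $T>0$ and $\epsilon\in(0,1]$, and put
$$L=1+\lceil n\log_{1+\epsilon}(1/x_{\min})\rceil,\qquad\delta=\epsilon T/L.$$
Let $\lfloor t\rfloor_\delta$ and $\lceil t\rceil_\delta$ denote rounding down and up to multiples of $\delta$. Put $\hat T=\lceil(1+2\epsilon)T\rceil_\delta\le(1+3\epsilon)T$.

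For a quota vector $q$, define the *sampled system* by
$$\hat r_j(t)=\sum_i\lambda_{ji}\,\hat p_i(\lfloor t\rfloor_\delta),\qquad\hat R_j(t)=\int_0^t\hat r_j,$$
$$\hat u_j(s,t)=\hat U\big(q_j,\;\hat R_j(t),\;\hat R_j(t)-\hat R_j(\lceil s\rceil_\delta\wedge t)\big),$$
with $\hat p_j$ and $\hat x_j$ obtained from $\hat u_j$ by (3). Put $G(q)=\sum_jm_j\hat x_j(\hat T)$.

At multiples of $\delta$ this is an explicit recursion with $O(L/\epsilon)$ steps. Its integrals against $A_j$ are finite sums involving the values $a_j(k\delta)$. Each $\hat u_j$ is nonincreasing in $t$. Hence $\hat p_j$ and $\hat r_j$ are nondecreasing, and $\hat R_j$ is convex in $t$.

**Lemma 2.** *$G$ is concave and nondecreasing on $[0,1]^n$.*

*Proof.* The vector $\hat p(0)=x^0$ does not depend on $q$. Suppose that $\hat p(l\delta)$ is concave and nondecreasing in $q$ for all $l<k$. At time $k\delta$, the second and third arguments of $\hat U$ are nonnegative combinations of these functions. Since $\hat U$ is jointly convex and nonincreasing, $\hat u_j(s,k\delta)$ is convex and nonincreasing in $q$. By (3), $\hat p(k\delta)$ and $\hat x(k\delta)$ are concave and nondecreasing. ∎

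**Lemma 3.** *$G(q)\ge X(T;q)$ for every $q$.*

*Proof.* Let $p,r,u$ describe the true system under $q$. Put $t_0=0$. Let $t_{l+1}$ be the first time some $p_j$ reaches $(1+\epsilon)p_j(t_l)$, or $T$ if that is earlier. Every interval but the last multiplies $\prod_jp_j$ by at least $1+\epsilon$. This product lies in $[x_{\min}^n,1]$, so there are at most $L$ intervals.

Put $\phi_l=(1+\epsilon)t_l+l\delta$. We claim that
$$\hat u_j(s,\phi_l)\le u_j(s,t_l)\quad\text{for all }j,s. \tag{9}$$
Both sides equal 1 for $l=0$. Suppose that (9) holds up to index $l$. For $k\le l$ and $w\in[t_k,t_{k+1})$, define
$$\phi(w)=(1+\epsilon)w+(k+1)\delta\in[\phi_k+\delta,\phi_{k+1}).$$
Then $\lfloor\phi(w)\rfloor_\delta\ge\phi_k$ and $\hat p(\phi_k)\ge p(t_k)$. Therefore
$$(1+\epsilon)\,\hat r_j(\phi(w))\ge(1+\epsilon)\,r_j(t_k)\ge r_j(w).$$
The map $\phi$ is increasing, has slope $1+\epsilon$ on each piece, and satisfies $\phi(w)\ge\lceil s\rceil_\delta$ for $w\ge s$. Integrate the last inequality over $[0,t_{l+1})$ and over $[s\wedge t_{l+1},t_{l+1})$. This shows that the second and third arguments of $\hat U$ in $\hat u_j(s,\phi_{l+1})$ are at least those of $U$ in $u_j(s,t_{l+1})$. Since $\hat U\le U$, (9) holds for $l+1$.

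The last $\phi_l$ is at most $(1+\epsilon)T+L\delta\le\hat T$. The lemma now follows from (3). ∎

**Lemma 4.**

*(a) If interest is static, then $X(\hat T;q)\ge G(q)$.*

*(b) For arbitrary curves and every $\eta\in[0,1]$, $X((1+\eta)\hat T;q^\eta)\ge G(q)$, where $q_j^\eta=1$ if $q_j>\eta$ and $q_j^\eta=q_j$ otherwise.*

*Proof.* Let $(c,q')=(1,q)$ in case (a), and $(c,q')=(1+\eta,q^\eta)$ in case (b). Let $p,r,R,u$ describe the true system under $q'$. By (3), it suffices to show that
$$u_j(s,ct)\le\hat u_j(s,t)\quad\text{for all }j,s\text{ and }t=0,\delta,2\delta,\dots \tag{10}$$

We use induction on $t$, the case $t=0$ being clear. If (10) holds at the sample times before $t$, then for $w<t$,
$$p(cw)\ge p(c\lfloor w\rfloor_\delta)\ge\hat p(\lfloor w\rfloor_\delta),\qquad\text{so}\qquad r_j(cw)\ge\hat r_j(w).$$
In particular $R_j(ct)\ge\hat R_j(t)$. This already proves (10) in three situations:

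- If $q_j'=1$, the left side of (10) is $e^{-R_j(ct)}$.
- If $s=0$, the left side is again $e^{-R_j(ct)}$.
- If $\lceil s\rceil_\delta\ge t$, the right side is $\max\{e^{-\hat R_j(t)},1-q_j\}$.

In case (a) only $s\in\{0,\infty\}$ carry mass, so (10) is needed only for these values and we are done.

In case (b) it remains to treat $q_j'=q_j\le\eta$ with $q_j<1$ and $\bar s=\lceil s\rceil_\delta<t$. Put $\Delta=\hat R_j(t)-\hat R_j(\bar s)$. Convexity of $\hat R_j$ and $\hat R_j(0)=0$ give $c\hat R_j(\bar s/c)\le\hat R_j(\bar s)$. Hence
$$
\begin{aligned}
R_j(ct)-R_j(s)&\ge c\big[\hat R_j(t)-\hat R_j(\bar s/c)\big]\ \ge\ \Delta+\eta\hat R_j(t)\\
&\ge(1-q_j)\frac{\Delta}{1-q_j}+q_j\hat R_j(t)\ \ge\ \min\Big\{\frac{\Delta}{1-q_j},\hat R_j(t)\Big\}.
\end{aligned}
$$
So $(1-q_j)e^{-[R_j(ct)-R_j(s)]}$ is at most one of the two terms in (7). This proves (10). ∎

**Lemma 5.**

*(a) Given $T$ and $\epsilon,\rho\in(0,1]$, an algorithm polynomial in $n$, $1/\epsilon$, $\ln(1/x_{\min})$ and $\ln(1/\rho)$ either returns $q$ with $G(q)\ge\alpha$ or reports failure. If some $q^*$ has $X(T;q^*)\ge\alpha$, it succeeds, and $W_T(q)\le W_T(q^*)+\rho$.*

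*(b) In polynomial time, with polynomial dependence on $1/\epsilon$, one can find $T$ and $q$ with $G(q)\ge\alpha$ and $\hat T+\psi W_T(q)\le(1+9\epsilon)C^*$.*

*Proof.* (a) Extend $G$ to $[0,2]^n$ by replacing each $q_j$ with $\min\{q_j,1\}$. It remains concave and nondecreasing. The recursion and the chain rule give its value and a supergradient, and hence a separation oracle for $\{G\ge\alpha\}$.

Run the ellipsoid method, cutting with this oracle at infeasible centers and with $W_T$ at feasible ones. Each step multiplies the volume by at most $e^{-1/(2n+2)}$ [13].

By Lemma 3, the cube $q^*+[0,\rho]^n$ is feasible. On this cube $W_T\le W_T(q^*)+\rho$. No point of it is cut off until a feasible center satisfying the same bound is found. Comparing volumes, this happens within $O(n^2\ln(2n/\rho))$ steps. Return the best feasible center, truncated at 1.

(b) Run (a) for $T=T_{\min}(1+\epsilon)^k$, $k=0,1,\dots$, up to the first such value that is at least $\bar T+\psi$. Use $\rho=\min\{1,\epsilon T/\psi\}$, and keep the result with the least $\hat T+\psi W_T(q)$.

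Let $(T^*,q^*)$ attain (6). Since $T_{\min}\le T^*\le C^*\le\bar T+\psi$, some grid value $T$ lies in $[T^*,(1+\epsilon)T^*]$. For this value, $X(T;q^*)\ge\alpha$ and $W_T(q^*)\le W_{T^*}(q^*)$. Therefore
$$\hat T+\psi W_T(q)\le(1+4\epsilon)T+\psi W_{T^*}(q^*)\le(1+9\epsilon)C^*.\qquad∎$$

## Appendix C: Reduction from Max-Cut

We use the following form of the hardness of Max-Cut [14]. There are constants $c_1<c_2$ such that it is NP-hard to distinguish multigraphs in which the largest fraction $c^*$ of edges in a cut is at most $c_1$ from those in which it is at least $c_2$.

Given a multigraph, delete its isolated vertices and take two disjoint copies of what remains. This leaves $c^*$ unchanged. Let $E$ be the resulting edge set, $P$ the transition matrix of the simple random walk, and $m_j=\deg(j)/(2|E|)$. Taking opposite sides of a maximum cut in the two copies gives a maximum cut whose sides each have mass $1/2$.

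Choose $T_0>0$ such that $v=\dot a(T_0)>0$ and $\alpha=a(T_0)$ is rational. Then $a(0)<\alpha<1$, and $a(t)<\alpha$ for $t<T_0$. Put $\bar\alpha=1-\alpha$ and $g(z)=\alpha+\bar\alpha z$. The instance has target $\alpha$, a common rational seed fraction $x^0\in(0,a(0)]$, and
$$\lambda_{ji}=M\big[(1-\zeta)m_i+\zeta P_{ji}\big],\qquad\psi=\frac{1}{M\bar\alpha\,g(1/2)^2}.$$
The rational constants $0<\zeta\le\min\{\zeta_0,1\}$ and $M$ are fixed below. This instance satisfies the restrictions in Theorem 3.

For a quota vector $q$, define
$$\bar q=\sum_jm_jq_j,\qquad g_j=g\big((1-\zeta)\bar q+\zeta(Pq)_j\big),$$
$$D(q)=\sum_jm_j\frac{1-q_j}{g_j},\qquad\Phi(q)=D(q)+\frac{\bar q}{g(1/2)^2}.$$
All error terms below are uniform in the graph, in $j$ and in $q$.

**Lemma 6.** *As $M\to\infty$, $M(C^*-T_0)=\min_q\Phi(q)+o(1)$.*

*Proof.* We have $Mx^0\le r_j\le M$, so $e^{-R_j(t)}\le e^{-Mx^0t}$. By (3) and (5),
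$$a(t)-x_j(t)=(1-q_j)\int_0^t\dot a(s)\,e^{-[R_j(t)-R_j(s)]}\,ds+O(e^{-Mx^0t}), \tag{11}$$
$$y_j(t)=(1-a(t))\,q_j+O(e^{-Mx^0t}).$$
On $[T_0/2,2T_0]$ the right side of (11) is $O(1/M)$. On that interval, therefore,
$$p_j(t)=g(q_j)+O(|t-T_0|+1/M),\qquad r_j(t)/M=g_j+O(|t-T_0|+1/M).$$

Let $T=T_0+z/M$ with $0\le z\le Z:=1+1/\alpha$. In (11) take $t=T$, multiply by $M$, and substitute $s=T-w/M$. The integrand is $O(e^{-x^0w})$, and it converges to $ve^{-g_jw}$ uniformly for bounded $w$. Hence $M(a(T)-x_j(T))=v(1-q_j)/g_j+o(1)$. Also $M(a(T)-\alpha)=vz+o(1)$. Thus, uniformly in $z$,
$$M\big(X(T;q)-\alpha\big)=v\,(z-D(q))+o(1), \tag{12}$$
$$M\big(T+\psi W_T(q)-T_0\big)=z+\bar q/g(1/2)^2+o(1). \tag{13}$$

Since $X\le a$, every feasible $T$ is at least $T_0$. Since $D\le1/\alpha$, the choice $q=0$, $z=Z$ is feasible for large $M$ and has no waste. So the minimum in (6) has $0\le z\le Z$. By (12), the least feasible $z$ for a given $q$ is $D(q)+o(1)$. Now (13) gives the lemma. ∎

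**Lemma 7.** *Put $\Phi_0(z)=(1-z)/g(z)+z/g(1/2)^2$ and $\kappa=\bar\alpha/g(1/2)^2$. Then*
$$\min_q\Phi(q)=\Phi_0(1/2)-\zeta\kappa\Big(\frac{c^*}{2}-\frac14\Big)+O(\zeta^2).$$

*Proof.* Let
$$c(q)=\frac1{|E|}\sum_{ij\in E}\big[q_i(1-q_j)+q_j(1-q_i)\big]=2\sum_jm_j(1-q_j)(Pq)_j.$$
This is the expected fraction of edges cut when each vertex $j$ is selected independently with probability $q_j$. So $c(q)\le c^*$.

We have $g_j=g(\bar q)+\zeta\bar\alpha((Pq)_j-\bar q)$, and $g\ge\alpha$ on $[0,1]$. Expanding $1/g_j$ gives
$$\Phi(q)=\Phi_0(\bar q)-\frac{\zeta\bar\alpha}{g(\bar q)^2}\Big(\frac{c(q)}2-\bar q(1-\bar q)\Big)+O(\zeta^2).$$
The indicator vector of a maximum cut with $\bar q=1/2$ gives the upper bound.

For the lower bound, note that $\Phi_0'(z)=g(1/2)^{-2}-g(z)^{-2}$ vanishes at $1/2$, and that $\Phi_0''=2\bar\alpha/g^3\ge2\bar\alpha$. With $d=|\bar q-1/2|$,
$$\Phi(q)\ge\Phi_0(1/2)+\bar\alpha d^2-\zeta\kappa\Big(\frac{c^*}2-\frac14\Big)-O(\zeta d+\zeta^2).$$
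Minimizing $\bar\alpha d^2-O(\zeta d)$ over $d$ gives $-O(\zeta^2)$. ∎

*Proof of Theorem 3.* Put $\omega=\zeta\kappa(c_2-c_1)$. Choose $\zeta$ so small that the error in Lemma 7 is at most $\omega/16$. Then choose $M$ so large that the error in Lemma 6 is at most $\omega/16$. Neither choice depends on the graph, so the reduction takes polynomial time.

By the two lemmas, there is a constant $C_0>0$ such that $C^*\le C_0$ when $c^*\ge c_2$, and $C^*\ge C_0+\omega/(4M)$ when $c^*\le c_1$. The theorem follows for any positive $\gamma<\omega/(4MC_0)$. ∎

## Appendix D: Analysis of the Online Policy

Let $I(t)$ be the static instance with the original seeds and constant interest levels $a_j(t)$. Let $S(t)$ be its optimal cost, with $S(t)=\infty$ if its target cannot be met.

**Lemma 8.** *If a clairvoyant policy has cost $C$, then $S(t)\le C$ for every $t\ge C$.*

*Proof.* Let $T\le C$ be the closing time and $p$ the trajectory. Among class-$j$ nodes with conversion time $s>t$, let $q_j$ be the fraction holding the content at time $T$. Take $q_j=0$ if there are no such nodes. They are all relays at time $T$, so $W_t(q)\le Y(T)$.

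At every time $w\le T$ we have $u_j(s,w)\ge e^{-R_j(w)}$ for all $s$. The average of $u_j(s,w)$ over $s>t$ is also at least $1-q_j$. Hence $p\le\Psi p$ on $[0,T]$, where $\Psi$ is the map of the quota policy $q$ in $I(t)$.

By Lemma 1, the rates in $I(t)$ are at least those of the clairvoyant policy. All nodes with $s\le T$ are destinations from the start in $I(t)$. So $q$ meets the target there at time $T$, at cost at most $C$. ∎

*Proof of Theorem 5.* (1) Let $t_k=T_{\min}(1+\epsilon)^k$, where $\epsilon\le1$. At time $t_k$, run the search of Lemma 5(b) on $I(t_k)$, using only grid values $T\le t_k$. Keep $\sigma=0$ until the search first returns a result with
$$\hat T+\psi W_{t_k}(q)\le(1+9\epsilon)t_k.$$
From then on, copy to the relays of class $j$ until a fraction $q_j$ of them hold the content. Close at time $t_k+\hat T$.

We check that the target is met. Put $R_j'(w)=R_j(t_k+w)-R_j(t_k)$. At time $t_k+w$, the probability of lacking the content is at most $e^{-R_j'(w)}$ if $s\le t_k$. Otherwise it is at most $\max\{e^{-R_j'(w)},1-q_j\}$. By Lemma 1, $p(t_k+\cdot)$ dominates the trajectory of $q$ in $I(t_k)$, and so the delivered mass dominates as well. Lemma 4(a) then shows that the target is met. The waste is at most $W_{t_k}(q)$, so the cost is at most $(2+9\epsilon)t_k$.

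Now take any clairvoyant policy, of cost $C\ge T_{\min}$. At the first $t_k\ge C$, Lemma 8 gives $S(t_k)\le t_k$. The optimal closing time of $I(t_k)$ is then at most $t_k$, so the restricted search succeeds. Hence copying starts by time $(1+\epsilon)C$, and the cost is at most $(2+9\epsilon)(1+\epsilon)C$. Taking the infimum over $C$ and rescaling $\epsilon$ proves the first part. It also shows that $C^*\le2C^\circ$.

(2) Take one class with $\lambda_{11}=1$ and $x^0=1/4$. Let $a(t)=1/4$ for $t<1$, and $a(t)=1/2$ for $t\ge1$. Let $\xi$ solve $\dot\xi=\xi(1/2-\xi)$ with $\xi(0)=1/4$, and put $\alpha=\xi(1)$.

A clairvoyant policy that copies only to future destinations meets the target at time 1 with no waste. So $C^\circ\le1$.

For quota policies, $X(T;0)=\xi(T-1)$ when $T\ge1$, so $C^*\le2$. Every feasible $T$ is at least 1, and then $W_T(q)=q/2$. The optimal quota therefore satisfies $q\le2/\psi$. For any fixed $T<2$, continuity in $q$ gives $X(T;q)<\alpha$ for all sufficiently small $q$. Hence $C^*\to2$ as $\psi\to\infty$. ∎

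## References

[1] S. Venkatramanan and A. Kumar, "Spread of influence and content in mobile opportunistic networks," arXiv:1208.6454, 2012.

[2] E. Altman, T. Başar, and F. De Pellegrini, "Optimal monotone forwarding policies in delay tolerant mobile ad-hoc networks," *Performance Evaluation*, vol. 67, 2010.

[3] C. Singh, E. Altman, A. Kumar, and R. Sundaresan, "Optimal forwarding in delay tolerant networks with multiple destinations," arXiv:1110.6127, 2011.

[4] F. De Pellegrini, E. Altman, and T. Başar, "Optimal monotone forwarding policies in delay tolerant mobile ad hoc networks with multiple classes of nodes," in *Proc. IEEE INFOCOM*, 2010.

[5] N. Basilico, M. Cesana, and N. Gatti, "Beaconing-aware optimal policies for two-hop routing in multi-class delay tolerant networks," arXiv:1312.3766, 2013.

[6] S. Eshghi, M. H. R. Khouzani, S. Sarkar, and S. S. Venkatesh, "Optimal patching in clustered malware epidemics," arXiv:1403.1639, 2014.

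[7] S. Shakkottai and R. Johari, "Demand-aware content distribution on the Internet," *IEEE/ACM Transactions on Networking*, vol. 18, no. 2, 2010.

[8] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE CDC*, 2014.

[9] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proc. ACM STOC*, 1992.

[10] D. B. Shmoys, É. Tardos, and K. Aardal, "Approximation algorithms for facility location problems," in *Proc. ACM STOC*, 1997.

[11] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, 1988.

[12] S. Ioannidis, L. Massoulié, and A. Chaintreau, "Distributed caching over heterogeneous mobile networks," in *Proc. ACM SIGMETRICS*, 2010.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, no. 4, 2001.
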